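# Sequential Credibility and the Order of Claims

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential credibility formula computes the new premium from the old premium and the latest claim, so the same claims in a different order may lead to a different premium. We ask how accurate such a formula can be if it is nondecreasing in both arguments and stays consistent under the worst reordering of the sample. We answer this for a log-concave Location Dispersion Family and any prior density, measuring accuracy by the limiting truncated quadratic risk. If the score is bounded, the optimum is attained by linear credibility applied to transformed claims, and it is strictly worse than the information bound. If in addition the claims are symmetric and infinitely divisible, the optimum approaches the risk of ordinary linear credibility as the prior spreads out. If the score is unbounded, with square integrable shifts, the information bound is attained.

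Key words: Sequential credibility, Location Dispersion Family, Order of claims, Semilinear credibility

## 1 Introduction

Sequential credibility, developed by Landsman and Makov (1999a, 1999b, 2003), treats experience rating as a problem of stochastic approximation.

Given the fair premium $\mu$, let the claims $X_1,X_2,\ldots$ be independent, with a distribution $P_\mu$ from the *Location Dispersion Family* (LDF),

$$dP_\mu=f(x-\mu)dx,\qquad f(x)=a(\lambda)\exp(\lambda u(x+\mu_0)),\quad x\in\mathbb R. \tag{1}$$

Here $u$ is finite and concave, and $\mu_0$ is chosen so that $f$ has mean zero. We write $F$ for the distribution function of $f$, $\sigma^2$ for its variance, $\psi=-f'/f$ for its nondecreasing *score*, and $I=\int\psi^2f$ for the Fisher information. The structure distribution of $\mu$ has an arbitrary density $\pi$.

The generalized sequential credibility formula of Landsman and Makov is

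$$\hat\mu_n=\hat\mu_{n-1}+a_n\psi(x_n-\hat\mu_{n-1}),\qquad \hat\mu_0=m. \tag{2}$$

With gains $a_n\sim1/(nI)$ and under the usual regularity conditions, its asymptotic variance is the information bound $1/I$ (Sacks (1958), Fabian (1968)). That of linear credibility (Bühlmann (1967)) is $\sigma^2$. Linear credibility, however, charges the same premium to two policyholders who had the same claims in a different order, and (2) in general does not.

We ask whether another updating rule can keep the accuracy of (2) while making the effect of order disappear, at least in the limit.

**Definition 1** *A monotone sequential formula is a recursion $\hat\mu_n=H_n(\hat\mu_{n-1},x_n)$, $\hat\mu_0=m$, in which each $H_n$ is a Borel function, nondecreasing in both arguments. It need only be defined at attainable premiums.*

**Definition 2** *A formula is order robust if, for every $\mu$,*

$$\max_\tau|\hat\mu_n(X_{\tau(1)},\ldots,X_{\tau(n)})-\mu|\to0$$

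*in $P_\mu$-probability, where the maximum is over all permutations.*

We measure accuracy by the *asymptotic risk*

$$R=\lim_{c\to\infty}\liminf_{n\to\infty}E\min\{n(\hat\mu_n-\mu)^2,c\}, \tag{3}$$

where $E$ includes integration over $\pi$. A lower bound on $R$ is also a lower bound on $\liminf nE(\hat\mu_n-\mu)^2$. The classical bound is $R\ge1/I$ (see Hájek (1972)).

Updating formulae go back to Jones and Gerber (1975), and monotonicity in the claims is discussed by Park et al. (2026). The closest earlier results concern *exact* invariance under reordering. Kolmogorov (1930) and Nagumo (1930) showed that continuous, strictly monotone, symmetric and associative means are transformed arithmetic means. The recent preprint [17] shows that order invariance of a gradient-type online learner forces an exponential family structure.

Definition 2 asks much less. It tolerates order effects that vanish arbitrarily slowly, whereas accuracy is decided on the scale $n^{-1/2}$, and Definition 1 requires no continuity. Theorem 4 shows that this difference can change the answer. Related themes in computing are the contrast between random and arbitrary order in Munro and Paterson (1980), and the reduction of streaming algorithms with deletions to linear ones in Li, Nguyen and Woodruff (2014).

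Section 2 introduces the benchmark formulae. Sections 3 and 4 treat bounded and unbounded scores. The proofs are in Section 5.

## 2 Semilinear credibility formulae

In this section and the next, $\Lambda=\sup|\psi|$ is finite. Then

$$e^{-\Lambda|\mu-\mu'|}\le dP_\mu/dP_{\mu'}\le e^{\Lambda|\mu-\mu'|}. \tag{4}$$

Let $\mathcal G$ be the class of nondecreasing, nonconstant functions $g\in L^2(P_0)$. For $g\in\mathcal G$ put $\beta(\mu)=E_\mu g(X)$, so that

$$\beta'(\mu)=E_\mu[g(X)\psi(X-\mu)]=\int f(x-\mu)\,dg(x)>0. \tag{5}$$

For $n_0>0$ consider the recursion

$$\beta(\hat\mu_n)=\beta(\hat\mu_{n-1})-\frac{1}{n_0+n}\big(\beta(\hat\mu_{n-1})-g(x_n)\big). \tag{6}$$

It is well defined because $\beta$ maps $\mathbb R$ onto $(\inf g,\sup g)$. It applies linear credibility to transformed claims, as in the semilinear credibility of De Vylder (1976), and then transforms back.

Formula (6) is monotone and depends on the claims only through $\sum g(x_j)$. It is consistent, and hence order robust. By the delta method its asymptotic risk is $\int v_g\pi$, where

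$$v_g(\mu)=\frac{\mathrm{Var}_\mu\, g(X)}{\beta'(\mu)^2}.$$

Define

$$v(\pi)=\inf_{g\in\mathcal G}\int v_g(\mu)\pi(\mu)d\mu. \tag{7}$$

**Theorem 1** *Let $\psi$ be bounded. Then the infimum (7) is attained, and $1/I<v(\pi)\le\sigma^2$.*

## 3 Location Dispersion Family with a bounded score

Our main result is that the formulae (6) cannot be improved upon.

**Theorem 2** *Let $\psi$ be bounded. Every order robust monotone sequential formula satisfies*

$$R\ge v(\pi).$$

*Thus the least asymptotic risk of such formulae is exactly $v(\pi)$, and none of them attains $1/I$.*

**Remark 1** *The proof uses the premiums before year $n$ only to rank records of equal length. The theorem therefore also covers rules that depend on the horizon $n$. It likewise covers rules, such as bonus-malus systems, that update a real-valued state monotonically and charge a nondecreasing function of it.*

Suppose that $\psi$ is also Lipschitz, with constant $k$. Then (2) with $a_n=1/(nI+k)$ is monotone and consistent, and has $R=1/I$, so it is not order robust. That is, for some $\mu$, some $\epsilon>0$ and infinitely many $n$, two orderings of the sample give premiums more than $\epsilon$ apart with probability at least $\epsilon$. By Theorem 2 the same holds for every consistent monotone formula of equal accuracy.

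In important cases $v(\pi)$ is close to the risk of linear credibility.

**Theorem 3** *Let $\psi$ be bounded, and let $f$ be symmetric and infinitely divisible, with fourth cumulant $k_4$. If the function $\pi$ has finite total variation $\|\pi'\|_1$, then*

$$\sigma^2\exp\Big(-\frac{\Lambda k_4}{3\sigma^2}\|\pi'\|_1\Big)\le v(\pi)\le\sigma^2. \tag{8}$$

For a unimodal prior, $\|\pi'\|_1=2\sup\pi$. Under the conditions of Theorem 3, linear credibility is therefore nearly optimal among order robust monotone formulae when the portfolio is very heterogeneous.

### 3.1 Examples

- The Laplace distribution, $u(x)=-|x|$, has $1/I=\lambda^{-2}$, while (8) gives
$$2\lambda^{-2}\exp(-2\|\pi'\|_1/\lambda)\le v(\pi)\le2\lambda^{-2}.$$
As the prior spreads out, order robustness costs half of the information.
- The hyperbolic distribution, $u(x)=-\alpha\sqrt{1+x^2}+\alpha'x$ with $\alpha>|\alpha'|$, has a bounded Lipschitz score, so Theorem 2 applies. It is infinitely divisible (Barndorff-Nielsen and Halgreen (1977)), so Theorem 3 applies when $\alpha'=0$.
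- The standard logistic distribution has $1/I=3$, while $v(\pi)\to\sigma^2\approx3.29$ as $\|\pi'\|_1\to0$.

## 4 Location Dispersion Family with an unbounded score

When the score is unbounded the answer is reversed.

**Theorem 4** *Let $\psi$ be unbounded, and let $\int\psi(x+h)^2f(x)dx<\infty$ for every $h$. There is an order robust monotone sequential formula such that, for every prior density, $\sqrt n(\hat\mu_n-\mu)$ converges to $\mathcal N(0,1/I)$ under the joint distribution of $\mu$ and the claims. In particular $R=1/I$.*

The theorem covers the log gamma and log generalized inverse Gaussian distributions, and the exponential power family with exponent greater than one. For an unbounded score the largest or the smallest claim estimates $\mu$ consistently, although possibly very slowly, and does so regardless of order. The formula uses this claim to select a shrinking interval, and uses the score inside that interval.

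**Remark 2** *Theorem 4 concerns the limit distribution, and hence the risk (3). We do not claim that the untruncated mean squared error of this formula is of order $1/n$.*

## 5 Proofs

### 5.1 Proof of Theorem 1

Take a minimizing sequence $g_k$, normalized by $E_0g_k=0$ and $\beta_k'(0)=1$. By (4) and (5), $v_{g_k}(\mu)\ge e^{-3\Lambda|\mu|}E_0g_k^2$, so the sequence is bounded in $L^2(P_0)$. A subsequence converges weakly to a nondecreasing $g$. Along it $\beta_k'(\mu)\to\beta'(\mu)$ for every $\mu$, so $g\in\mathcal G$. Variances are weakly lower semicontinuous, and Fatou's lemma shows that $g$ attains (7). The choice $g(x)=x$ gives $v(\pi)\le\sigma^2$.

By the Cauchy–Schwarz inequality $v_g(\mu)\ge1/I$, with equality only if $g$ is an affine function of $\psi(\cdot-\mu)$. Equality at two points would give $\psi(\cdot+h)=A\psi+B$ almost everywhere, with $h\ne0$. The limits of $\psi$ at $\pm\infty$ are finite and distinct, so $A=1$ and $B=0$. A monotone periodic function is constant, which is a contradiction. Hence $v(\pi)>1/I$. ∎

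### 5.2 Comparison of long records

In Sections 5.2–5.4, $\psi$ is bounded and the formula is monotone and order robust. We first show that it ranks long records by one linear functional, the same for all $\mu$. We then transfer this to the scale $n^{-1/2}$.

We may assume $R<\infty$. Choose $n_1<n_2<\cdots$ with $E\min\{n_k(\hat\mu_{n_k}-\mu)^2,k\}\le R+1/k$, and fix a free ultrafilter containing $\{n_k\}$. In these three sections, limits in $n$ are taken along this ultrafilter, and "for large $n$" means for all $n$ in one of its members. Every bounded sequence then has a limit, and

$$\lim_nE\min\{n(\hat\mu_n-\mu)^2,c\}\le R\quad\text{for every }c. \tag{9}$$

For records $x,x'$ of equal length, write $x'\preceq x$ if the premium after $x'$ is at most the premium after $x$. Write $x'\prec x$ if it is smaller. Appending the same claims to both records preserves $\preceq$.

Put $P=P_0$ and $w=F(1-F)$. Since $\psi$ has finite nonzero limits at $\pm\infty$, the ratio $f/w$ is bounded away from zero and infinity. So for each $\mu$ there are $c,C>0$ such that

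$$c|\delta|w(t)\le|P_{\mu+\delta}(t,\infty)-P_\mu(t,\infty)|\le C|\delta|w(t),\qquad|\delta|\le1,\ t\in\mathbb R. \tag{10}$$

Let $\mathcal M$ consist of the signed measures $\varphi\,dP$ with $\varphi$ bounded and having limits at $\pm\infty$. Its norm is $\operatorname{ess\,sup}|\varphi|$, and it contains every $P_\mu$. Let $\mathcal M_0$ be the subspace of measures of total mass zero. For $\theta=\varphi\,dP\in\mathcal M_0$, the function

$$\tilde\theta(t)=\theta(t,\infty)/w(t)$$

is continuous on $[-\infty,\infty]$, with $\tilde\theta(\pm\infty)=\pm\varphi(\pm\infty)$ and $|\tilde\theta|\le2\|\theta\|$. The measure $\theta_0=(2F-1)dP$ has norm one and $\tilde\theta_0\equiv1$.

Let $N_x(A)$ be the number of entries of $x$ in $A$. A sequence of records $x=x^{(n)}$ has *profile* $\nu\in\mathcal M$, $\nu\ge0$, if for every $\epsilon>0$ there is a $K$ such that, for large $n$,

$$|N_x(A)-n\nu(A)|\le\epsilon nP(A)+K\ \text{ for all half-lines }A,\qquad\min_jw(x_j)\ge\frac1{Kn}. \tag{11}$$

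Profiles add under concatenation. Every nonzero $\nu\ge0$ in $\mathcal M$ is the profile of records of any prescribed length $n\nu(\mathbb R)+o(n)$. To see this, take points $t_i$ with $\nu(-\infty,t_i]=(i-\frac12)/n$, $1\le i\le n\nu(\mathbb R)$, and add or remove $o(n)$ entries in a bounded interval.

Random samples have profiles in the following sense.

**(S)** Consider samples of size $sn+o(n)$ from distributions $Q_n$ with $\|Q_n-Q\|\to0$. For every $\eta>0$ there are events of probability at least $1-\eta$ such that any sequence of outcomes chosen from them has profile $sQ$.

Indeed, for $k$ uniform variables $N[0,t]/(kt)$ is a reverse martingale. Therefore

$$\Pr\Big(\sup_{t\ge t_0}|N[0,t]/(kt)-1|>\epsilon\Big)\le\frac{1}{\epsilon^2kt_0}.$$

Take $kt_0$ to be a large constant and use monotonicity for $t<t_0$. Doing this in both tails for $\epsilon=2^{-i}$, with summable exceptional probabilities, gives the first part of (11). A union bound gives the second.

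**Lemma 1** *Let records $x$ of length $n$ have profile $\nu$. If $\nu(t,\infty)\ge P_\mu(t,\infty)$ for all $t$, then $\lim\hat\mu_n(x)\ge\mu$. The same holds with both inequalities reversed.*

*Proof.* Fix $0<\delta\le1$, and let $Y$ be a sample of size $n$ from $Q=P_{\mu-\delta}$. Apply (11) and (S) to whichever half-line at $t$ has the smaller $P$-measure. By (10) there is an integer $k$ such that, with probability at least $1/2$,

$$N_Y(t,\infty)\le N_x(t,\infty)+k\quad\text{for all }t.$$

On this event the order statistics satisfy $Y_{(i-k)}\le x_{(i)}$ for $i>k$.

By (11) there is a half-line $A$ lying below all entries of $x$, with $Q(A)$ of exact order $1/n$. Obtain $Y'$ from $Y$ by replacing its $k$ largest entries by independent draws from $Q(\cdot\mid A)$. On the above event, some ordering of $Y'$ is coordinatewise at most $x$.

Summing over the $k$ replaced positions shows that the density of $Y'$ with respect to $Q^n$ is at most

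$$\big[N_y(A)\,Q(y_{(n-k)},\infty)/Q(A)\big]^k.$$

At $y=Y'$ this is bounded in probability. Hence events whose probability vanishes for $Y$ also have vanishing probability for $Y'$. By order robustness, with probability tending to one every ordering of $Y'$ has premium at least $\mu-2\delta$. Monotonicity in the claims gives $\lim\hat\mu_n(x)\ge\mu-2\delta$. The reverse statement is symmetric. ∎

Call $\theta\in\mathcal M_0$ a *reduction from* $\nu$ if there are records $x,x'$ with profiles $\nu,\nu+\theta$ such that $x'\preceq x$ for large $n$.

**Lemma 2** *Let $0<s<1$ and $r\le3$. For $i\le r$, let $\theta_i$ be a reduction from some $\nu_i\le sP_\mu$, with $|\theta_i|\le\frac{1-s}{10}P_\mu$. Then $\min(\tilde\theta_1+\cdots+\tilde\theta_r)\le0$.*

*Proof.* Suppose not, and let $\theta=r^{-1}\sum\theta_i$. By (10), $P_\mu+\theta$ stochastically dominates $P_{\mu+\delta}$ for some $\delta>0$. Put

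$$\omega_1=\tfrac{1+s}2P_\mu,\qquad\omega_{i+1}=\omega_i+\theta_i-\theta,$$

so that $\omega_{r+1}=\omega_1$. The measures $\omega_i-\nu_i$ and $P_\mu-\omega_i$ are nonnegative and nonzero.

To both records of the $i$th pair append a common record with profile $\omega_i-\nu_i$, bringing the length to $\lfloor n(1+s)/2\rfloor$. We obtain $y_i'\preceq y_i$, where $y_i$ has profile $\omega_i$ and $y_i'$ has profile $\omega_{i+1}+\theta$. Put $y_{r+1}=y_1$.

Now complete $y_{i+1}$ and $y_i'$ to length $n$ by a common record with profile $P_\mu-\omega_{i+1}$. By Lemma 1 the first final premium tends to $\mu$, and the second has limit at least $\mu+\delta$. Hence $y_{i+1}\prec y_i'\preceq y_i$ for every $i$, which gives $y_1\prec y_1$. ∎

The next step follows the pattern of representation theorems for additive orderings. A representation by a measure on the extended line also occurs, for a different problem, in Mu et al. (2024).

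**Lemma 3** *There is a probability measure $\gamma$ on $[-\infty,\infty]$ such that $\Gamma(\theta)=\int\tilde\theta\,d\gamma$ has the following property. For every $\mu$ and $0<s<1$ there is a $\delta_0>0$ such that $\Gamma(\theta)\le0$ whenever $\|\theta\|\le\delta_0$ and $\theta$ is a reduction from some $\nu\le sP_\mu$.*

*Proof.* For $0<c\le1/2$, let $\mathcal D_c$ be the set of reductions from measures $\nu\le cP$, and let $\mathcal D=\mathcal D_{1/2}$. Comparing records with profiles $\frac c2P$ and $\frac c2P+\theta$ shows that

$$\theta\in\mathcal D_c\ \text{ or }\ -\theta\in\mathcal D_c\qquad\text{whenever }\|\theta\|\le c/2. \tag{12}$$

For $\|\theta\|\le1/200$ define

$$\Gamma(\theta)=\inf\{a\in[-\tfrac1{50},\tfrac1{50}]:\theta-a\theta_0\in\mathcal D\}.$$

Lemma 2 with $r=1$, $\mu=0$, $s=1/2$, together with (12), gives

$$\min\tilde\theta\le\Gamma(\theta)\le\max\tilde\theta. \tag{13}$$

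There are values $a$ arbitrarily near $\Gamma(\theta)$ with $\theta-a\theta_0\in\mathcal D$. By (12) there are also such values with $a\theta_0-\theta\in\mathcal D$.

Suppose that $\Gamma(\theta+\theta')>\Gamma(\theta)+\Gamma(\theta')$, with all three arguments in the ball. Then $\mathcal D$ contains elements

$$\theta-a\theta_0,\qquad\theta'-a'\theta_0,\qquad a''\theta_0-\theta-\theta'$$

with $a''>a+a'$. Their sum is a positive multiple of $\theta_0$, contrary to Lemma 2. The opposite inequality is excluded in the same way. So $\Gamma$ is additive and bounded on the ball, and it extends to a linear functional on $\mathcal M_0$ satisfying (13). The Hahn–Banach and Riesz theorems provide $\gamma$.

Given $\mu$ and $s$, choose $c\le1/2$ with $cP\le sP_\mu$. Let $\theta$ be a sufficiently small reduction from $\nu\le sP_\mu$, and suppose $\Gamma(\theta)=2a>0$. Then $\theta-a\theta_0\notin\mathcal D$, so $a\theta_0-\theta\in\mathcal D_c$ by (12). The reductions $\theta$ and $a\theta_0-\theta$ contradict Lemma 2. ∎

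From now on $g$ is a nondecreasing function with $dg=d\gamma/w$ on $\mathbb R$. For compactly supported $\theta\in\mathcal M_0$, Fubini's theorem gives $\Gamma(\theta)=\int g\,d\theta$. The function $g$ is constant exactly when $\gamma$ is carried by $\pm\infty$.

### 5.3 The influence of individual claims

Let $\mu_n\to\mu$, let $t_n$ be arbitrary, and put $B_n=\{\hat\mu_n>t_n\}$. In this section the claims have distribution $Q=P_{\mu_n}$ unless indicated otherwise. Define

$$\ell(h)=\lim_n n^{-1/2}\,\mathrm{Cov}\Big(1_{B_n},\sum_{j\le n}h(X_j)\Big).$$

This is a bounded linear functional on $L^2(P_\mu)$ that vanishes on constants. Hence $\ell(h)=E_\mu[h\zeta]$ for some $\zeta\in L^2(P_\mu)$ of mean zero.

We shall use the following consequence of monotonicity.

**(R)** Suppose that substitutes are given for some disjoint segments of a record $x$. Suppose that each substitution, made alone, does not raise the premium at the end of its segment. Then making all of them produces a record $x'\preceq x$.

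This follows by induction. If $z'\preceq z$ and $zy'\preceq zy$, then $z'y'\preceq zy'\preceq zy$.

**Lemma 4** *If $g$ is not constant, then $\zeta$ is an affine function of $g$.*

*Proof.* Take a compact interval on which $g$ is not almost everywhere constant. Let $h$ be bounded and vanish outside it, with $E_\mu h=E_\mu hg=0$. It suffices to prove $\ell(h)=0$. For then $\zeta$ is affine in $g$ on every large interval, necessarily with the same coefficients.

Fix $s<1$ and an integer $L$. Cut the first $L\lfloor sn/L\rfloor$ claims into blocks $y_1,y_2,\ldots$ of length $L$, and let $y_i'$ be independent copies. Let $G(y)$ be the sum of $g$ over a block. Call block $i$ *discordant* if

$$G(y_i')\ge G(y_i)+1\quad\text{and}\quad y_1\cdots y_{i-1}y_i'\preceq y_1\cdots y_{i-1}y_i.$$

*Step 1. The expected proportion of discordant blocks tends to zero.*

Suppose not. The limit stays positive if we count only those $i$ for which $y_i$ and $y_i'$ lie in $[-M,M]^L$, with $M$ large. For any $\delta>0$ there are then $c>0$ and a deterministic window of at most $\delta n$ years which, with probability at least $c$, contains at least $cn$ such blocks. Replace all such blocks in the window by their copies. By (R), this turns the record $x=y_1y_2\cdots$ into $x'\preceq x$.

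Choose outcomes in this event that also satisfy (S) for $x$, for the claims in the window, and for their copies. The counting measures of the removed and of the inserted claims, divided by $n$, converge weakly to measures on $[-M,M]$ bounded by $\delta P_\mu$. These limits have no atoms. The convergence is therefore uniform over half-lines, and the integrals of $g$ converge.

Thus $x$ and $x'$ have profiles $sP_\mu$ and $sP_\mu+\theta$, where $|\theta|\le\delta P_\mu$ and $\Gamma(\theta)=\int g\,d\theta\ge c$. For small $\delta$ this contradicts Lemma 3.

*Step 2. An estimate for one block.*

Let $Z(y)$ be the sum of $h$ over a block, divided by $\sqrt L$. Then, as $L\to\infty$,

$$\eta_L=\sup_a|E_\mu[Z1_{\{G\ge a\}}]|+\sup_aP_\mu(a\le G\le a+1)^{1/2}\to0.$$

To see this, condition on the positions and values of the claims outside the chosen interval. The remaining pairs $(g(X),h(X))$ are i.i.d. and bounded. Their components are uncorrelated, the first is nondegenerate, and the second is centered. The bivariate central limit theorem gives the assertion uniformly in $a$. For fixed $L$, (4) allows $P_\mu$ to be replaced by $Q$ with an error $o(1)$.

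*Step 3. Summation over blocks.*

Condition on the first $i-1$ blocks. Let $d_i$ be the conditional probability that block $i$ is discordant. Let $Y_i(y)$ be the increment, over this block, of the martingale of conditional probabilities of $B_n$. Let $\|Y_i\|$ be its conditional $L^2$ norm.

The increment $Y_i$ is a nondecreasing function of the premium at the end of the block. So every level set $A=\{Y_i>t\}$ satisfies

$$\Pr(A,\,G\le a)\Pr(A^c,\,G\ge a+1)\le d_i\quad\text{for all }a.$$

Let $a\in[-\infty,\infty]$ be the infimum of the points at which the first factor exceeds $\sqrt{d_i}$. Then $A$ differs from $\{G\ge a\}$ by an event of probability at most $2\sqrt{d_i}+\eta_L^2+o(1)$. Consequently

$$|\mathrm{Cov}(Z,1_A)|\le\epsilon_i:=C(\eta_L+d_i^{1/4})+o(1).$$

Here and below $C$ depends only on $h$.

The centered fourth moment of $Z$ is bounded uniformly in $L$. The Hölder and Chebyshev inequalities, applied to $A$ or its complement, therefore also give $|\mathrm{Cov}(Z,1_A)|\le C(\|Y_i\|/|t|)^{3/2}$. Integrating the smaller of the two bounds over $t$ yields

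$$|\mathrm{Cov}(Z,Y_i)|\le C\epsilon_i^{1/3}\|Y_i\|.$$

Since $\sum_iE\|Y_i\|^2\le1$, the blocks contribute to $|\ell(h)|$ at most

$$C\lim_n\Big(\frac Ln\sum_iE\epsilon_i^{2/3}\Big)^{1/2}\le C\eta_L^{1/3},$$

by Step 1. The remaining claims contribute at most $C\sqrt{1-s}$. Let $L\to\infty$ and $s\to1$. ∎

It remains to treat formulae that rank long records by their far tails alone. The idea is that, if ordinary claims carried information, they could be used to cancel additional large claims.

**Lemma 5** *If $g$ is constant, then $\ell(\psi(\cdot-\mu))\le0$.*

*Proof.* Suppose that $\ell(\psi(\cdot-\mu))=3\rho>0$. Assume first that $\gamma\{+\infty\}>0$.

*Step 1. Active years.*

For any record $x$ of length at most $n$, let $U(x)$ be $\sqrt n$ times the probability of $B_n$ when $x$ is completed by independent claims from $Q$. Put

$$\xi_j(z)=U(X_1\cdots X_{j-1}z)-U(X_1\cdots X_{j-1}),\qquad\chi=\psi(\cdot-\mu_n).$$

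The function $\xi_j$ is nondecreasing, and $\xi_j$ and $\chi$ have $Q$-mean zero. Also $\chi\to\psi(\cdot-\mu)$ in $L^2$. With norms and inner products in $L^2(Q)$,

$$n^{-1}\sum_j E\|\xi_j\|^2\le1,\qquad n^{-1}\sum_j E\langle\xi_j,\chi\rangle\to3\rho.$$

Call year $j$ *active* if $\|\xi_j\|\le b:=\Lambda/\rho$ and $\langle\xi_j,\chi\rangle\ge\rho$. This is known before $X_j$ is observed. The years violating the first condition contribute at most $\rho$ to the second average, and so do the remaining inactive years. Each active year has $\langle\xi_j,\chi\rangle\le\Lambda b$. Hence the expected proportion of active years has a positive limit.

It follows that there is an $s<1$ with the following property. For each $\delta>0$ there are $c>0$ and a deterministic window $W\subset[1,sn]$ of at most $\delta n$ years which, with probability at least $c$, contains at least $cn$ active years. From now on only years in $W$ are called active.

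Choose $\Delta=[-M,M]$, independently of $\delta$, so that $Q(\Delta)\ge3/4$ and $3b\Lambda Q(\Delta^c)^{1/2}\le\rho/2$. Let $Q_\Delta=Q(\cdot\mid\Delta)$. In an active year, monotonicity and $\|\xi_j\|\le b$ give $|\xi_j|\le b_1$ on $\Delta$, for a constant $b_1$. If $a$ is the $Q_\Delta$-mean of $\xi_j$, then $|a|\le2b$ and

$$\rho\le\langle\xi_j-a,\chi\rangle\le\Lambda\,(\mathrm{Var}_{Q_\Delta}\xi_j)^{1/2}+\rho/2.$$

So on $\Delta$ the function $\xi_j$ is bounded and its variance is bounded below. There is therefore a $c_1>0$ such that, in every active year,

$$\int_\Delta\min\{(t-\xi_j)^2,1\}\,dQ\ge c_1\quad\text{for all }t. \tag{14}$$

*Step 2. Cancelling one large claim.*

Let $X_i'$ be independent draws from $Q_\Delta$. A *trial* starts in an active year $j$ and replaces $X_j$ by a fresh draw $Z$ from $Q(\cdot\mid X>M)$. In later years the trial record receives the true claim $X_i$, except that it receives $X_i'$ when year $i$ is active and $X_i\in\Delta$. The trial *returns* in the first year, from $j$ on, in which its premium is at most the true premium.

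Allot the trial $N=\lceil K(1+\xi_j(Z)^2)\rceil$ further active years. It *fails* if $X_j\notin\Delta$, or if $N$ further active years pass without a return. We claim that, for a large constant $K$, the conditional probability of failure given the past and $Z$ is at most $1/2$.

Suppose $X_j\in\Delta$, and consider

$$V=U(\text{trial record})-U(\text{true record})+2b_1,$$

stopped at the return. It is a martingale, because each record receives claims with conditional distribution $Q$. Its initial value is $V_0\le|\xi_j(Z)|+3b_1$.

It is also nonnegative. Before the return the trial record is the higher one, and equal claims preserve the weak order. Unequal claims occur only in active years and lie in $\Delta$, so they leave the difference at least $\xi_i(X_i')-\xi_i(X_i)\ge-2b_1$.

We have $e^{-y}-1+y\ge\min(y^2,1)/3$ for all $y$. By (14), the nonnegative supermartingale $1-e^{-V/\sqrt N}$ therefore loses at least $c_1/(3eN)$ in expectation in each active year entered before the return with $V\le\sqrt N$. The expected number of such years is at most $3e\sqrt NV_0/c_1$. Moreover, $V$ exceeds $\sqrt N$ with probability at most $V_0/\sqrt N$.

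Thus $N$ active years pass without a return with probability at most $(1+3e/c_1)V_0/\sqrt N$. This is at most $1/4$ for large $K$. Since $Q(\Delta^c)\le1/4$, the claim follows.

*Step 3. Cancelling many large claims.*

Let $p\ge1/2$ be the conditional probability, given the past and $Z$, that a trial does not fail. If it does not fail, *accept* it with probability $1/(2p)$. Acceptance then has conditional probability exactly $1/2$, whatever the past and $Z$.

Run $\lfloor\epsilon n\rfloor$ trials, each starting in the first active year after the allotment of its predecessor. If the active years run out, complete the list with fresh draws $Z$ and fair coins. The pairs consisting of $Z$ and the acceptance indicator are i.i.d., with independent components. Given their number, the accepted claims are therefore a sample from $Q(\cdot\mid X>M)$. That number is $\epsilon n/2+o(n)$ in probability.

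The expected allotment of a trial is bounded, because $E\xi_j(Z)^2\le b^2/Q(M,\infty)$. For small $\epsilon$, Markov's inequality shows that all allotments fit into $W$ with probability at least $c/2$. On this event every accepted trial returns. In $x=(X_j)_{j\le sn}$, substitute the claims of each accepted trial from its start to its return. By (R) the result satisfies $x'\preceq x$.

The removed claims lie in $\Delta$ and have indices in $W$. The inserted claims are the accepted $Z$'s and some of the $X_i'$, $i\in W$. Choosing outcomes by (S) as in Lemma 4, we obtain a reduction from $sP_\mu$ of the form

$$\theta=\tfrac\epsilon2P_\mu(\cdot\mid X>M)+\theta',$$

where $\theta'$ is carried by $\Delta$ and $|\theta'|\le2\delta P_\mu$. Now $\tilde\theta(+\infty)>0$ and $\tilde\theta(-\infty)=0$, so $\Gamma(\theta)>0$. For small $\delta$ and $\epsilon$ this contradicts Lemma 3.

If $\gamma\{+\infty\}=0$, then $\gamma\{-\infty\}=1$. Draw $Z$ from $Q(\cdot\mid X<-M)$ and reverse the comparisons. This gives $x\preceq x'$ with $\Gamma(\theta)<0$. Then $-\theta$ is a small reduction from $sP_\mu+\theta\le\frac{1+s}2P_\mu$, and Lemma 3 is again contradicted. ∎

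### 5.4 Proof of Theorem 2

Put $J=v_g^{-1/2}$ if $g\in\mathcal G$, and $J=0$ otherwise. By (4) and (5), $J$ is continuous. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. In the setting of Section 5.3, with $p=\lim P_{\mu_n}(B_n)$, we claim that

$$\ell(\psi(\cdot-\mu))\le J(\mu)\,\phi(\Phi^{-1}(p)). \tag{15}$$

For constant $g$ this is Lemma 5. For nonconstant $g\notin L^2$, Lemma 4 forces $\zeta=0$.

For $g\in\mathcal G$, let $g^*$ be $g$ standardized under $P_\mu$. Lemma 4 gives $\zeta=\ell(g^*)g^*$, so the left side of (15) equals $J(\mu)\ell(g^*)$. Let $Z_n$ be the centered sum of the $g^*(X_j)$, divided by $\sqrt n$. Then

$$E[1_{B_n}Z_n]\le a\Pr(B_n)+E(Z_n-a)_+.$$

The central limit theorem, with $a=-\Phi^{-1}(p)$, gives $\ell(g^*)\le\phi(\Phi^{-1}(p))$. If $p$ is $0$ or $1$, then $\ell=0$. This proves (15).

We have

$$\partial_\mu P_\mu(\hat\mu_n>t)=\mathrm{Cov}_\mu\Big(1_{\{\hat\mu_n>t\}},\sum_j\psi(X_j-\mu)\Big).$$

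Since $\mu_n$ and $t_n$ were arbitrary, (15) implies

$$n^{-1/2}\partial_\mu P_\mu(\hat\mu_n>t)\le J(\mu)\,\phi\big(\Phi^{-1}(P_\mu(\hat\mu_n>t))\big)+o(1),$$

uniformly in $t$ and in $\mu$ from a bounded set.

Let $p_t(h)=P_{t+h/\sqrt n}(\hat\mu_n>t)$, and truncate its values to $[\eta,1-\eta]$. After composition with $\Phi^{-1}$, the truncated function has derivative at most $J(t)+o(1)$ for bounded $h$. An interval of length $2hJ(t)$ has normal probability at most $1-2\Phi(-hJ(t))$. Since $\eta$ is arbitrary, for each $h>0$ we get

$$p_t(-h)+1-p_t(h)\ge2\Phi(-hJ(t))-o(1),$$

uniformly for bounded $t$. Furthermore,

$$\Pr(\sqrt n|\hat\mu_n-\mu|\ge h)\ge\int\Big[\pi\Big(t-\frac h{\sqrt n}\Big)p_t(-h)+\pi\Big(t+\frac h{\sqrt n}\Big)(1-p_t(h))\Big]dt.$$

Translation is continuous in $L^1$, so

$$\lim_n\Pr(\sqrt n|\hat\mu_n-\mu|\ge h)\ge\int2\Phi(-hJ(t))\pi(t)dt.$$

Multiply by $2h$ and integrate over $0<h<\sqrt c$. The probabilities are monotone in $h$, so Riemann sums justify exchanging this integral with the limit. Using (9) and letting $c\to\infty$, we get $R\ge\int J^{-2}\pi$. As $R$ is finite, $g\in\mathcal G$ and $R\ge\int v_g\pi\ge v(\pi)$. Attainment follows from Theorem 1 and formula (6). ∎

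### 5.5 Proof of Theorem 3

We use a known covariance identity for infinitely divisible laws (see Arras and Houdré (2019)). By Kolmogorov's canonical representation, the characteristic function of $f$ is

$$\exp\{\sigma^2E[(e^{itY_0}-1-itY_0)/Y_0^2]\},$$

where $Y_0$ is symmetric and $EY_0^2=k_4/\sigma^2$. Let $Y$ be $Y_0$ times an independent uniform variable on $[0,1]$. Then $EY=0$ and $EY^2=k_4/(3\sigma^2)$.

Differentiating the characteristic function shows that $xf(x)=-\sigma^2Ef'(x-Y)$ almost everywhere. Hence

$$\mathrm{Cov}_\mu(X,g(X))=\sigma^2E\beta'(\mu+Y).$$

This holds first for bounded $g\in\mathcal G$, and then for all $g\in\mathcal G$ by truncation and monotone convergence in (5).

By (5), $q=\log\beta'$ is Lipschitz with constant $\Lambda$. The Cauchy–Schwarz and Jensen inequalities give

$$v_g(\mu)\ge\sigma^2\Big(\frac{E\beta'(\mu+Y)}{\beta'(\mu)}\Big)^2\ge\sigma^2\exp\{2E[q(\mu+Y)-q(\mu)]\}.$$

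Put $A(y)=\int[q(\mu+y)-q(\mu)]\pi(\mu)d\mu$. Its derivative $\int q'(\mu)\pi(\mu-y)d\mu$ is Lipschitz with constant $\Lambda\|\pi'\|_1$. Since $A(0)=0$ and $EY=0$,

$$2EA(Y)\ge-\Lambda\|\pi'\|_1EY^2.$$

Jensen's inequality with respect to $\pi$ now gives (8). ∎

### 5.6 Proof of Theorem 4

By reflection we may assume $\psi(+\infty)=\infty$. Let $\bar F=1-F$, and define $b_n$ by $\bar F(b_n)=1/(n+1)$. The hazard rate $f/\bar F$ is at least $\psi$, so it tends to infinity. Hence $b_n=O(\log n)$ and, as in Gnedenko (1943),

$$\max_{j\le n}X_j-b_n\to\mu\quad\text{in }P_\mu\text{-probability}. \tag{16}$$

Define $\epsilon(y)\in(0,1]$ by

$$1/\epsilon(y)=\inf_z\{\max(1,\psi(z))^{1/2}+|y-z|\}.$$

The function $1/\epsilon$ is nondecreasing, Lipschitz and unbounded, and $\epsilon(y)\psi(y)\to\infty$ as $y\to\infty$. Starting from $c_0=d_0=b_1-1$, form the two grids

$$c_{i+1}=c_i+\epsilon(c_i)^{1/3},\qquad d_{r+1}=d_r+\epsilon(d_r)^{2/3}.$$

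A claim has *class* $i$ if it lies in $[c_i,c_{i+1})$, and claims below $c_0$ have class $0$. Year $n$ belongs to *epoch* $r=r(n)$ if $d_{r-1}<b_n\le d_r$.

*The state.* After year $n$ keep a triple $(i,r,S)$. Here $i$ is the highest class observed, and $r$ is the epoch in which it was first observed. The number $S$ is the sum of $\psi(x_j-c_i+d_r)$ over the years $j\le n$ in epochs later than $r$. Order the states lexicographically by $(i,-r,S)$.

In year $n$, a claim of class $i'>i$ leads to $(i',r(n),0)$, which is the lowest state of class $i'$ possible in that year. Any other claim leaves $i$ and $r$ unchanged and adds a nondecreasing function of the claim to $S$. The new state is therefore nondecreasing in the old state and in the claim.

*The premium.* Let $\beta(h)=\int\psi(x+h)f(x)dx$. It is strictly increasing. By the integrability assumption its derivative $\int\psi(x+h)\psi(x)f(x)dx$ is continuous, and equals $I$ at $h=0$.

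Let $N$ be the number of terms in $S$, which is determined by $r$ and $n$. Let $\hat h\in[0,d_r-d_{r-1}]$ minimize $|\beta(h)-S/N|$, with $\hat h=0$ if $N=0$. Let $T_n$ be the point of $[c_i-b_n,\,c_{i+1}-b_n]$ nearest to $c_i-d_r+\hat h$. Then $T_n$ is a nondecreasing function of the state.

The states lie in a countable ordered union of real lines, so there is a strictly increasing map $\iota$ from them into $(0,1)$. Put $\hat\mu_n=T_n+\iota(i,r,S)/n$. This premium is strictly increasing in the state, and so determines it. It therefore obeys a monotone sequential formula.

*Order robustness.* In every ordering, $i$ is the class of the largest claim. Once that claim exceeds $c_0$,

$$|\hat\mu_n-(\max_jx_j-b_n)|\le c_{i+1}-c_i+1/n.$$

Order robustness follows from (16).

*Efficiency.* Fix $A$ and put $\epsilon_n=\epsilon(b_n)$. Then $\sqrt n\,\epsilon_n\to\infty$, and $\epsilon(y)\sim\epsilon_n$ within any bounded distance of $b_n$. In that range, increasing $y$ by $\epsilon_n$ divides $\bar F(y)$ by a factor tending to infinity.

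For $|\mu|\le A$, define the nonrandom indices $i,r$ by

$$c_i\le\mu+b_n<c_{i+1},\qquad d_{r-1}<c_i-\mu\le d_r.$$

Call $\mu$ *regular* if $\mu+b_n$ is at distance at least $\epsilon_n^{1/2}$ from $c_i$ and $c_{i+1}$, and $c_i-\mu$ is at distance at least $\epsilon_n$ from $d_{r-1}$ and $d_r$. There are $O(\epsilon_n^{-1/3})$ possible values of $i$, and $O(\epsilon_n^{-1/3})$ values of $r$ for each. The irregular points of $[-A,A]$ therefore have Lebesgue measure $O(\epsilon_n^{1/6})$, and their prior probability tends to zero.

Epoch $r$ ends in a year $n_r\sim1/\bar F(d_r)$. Uniformly over regular $\mu$,

$$n_{r-1}\bar F(c_i-\mu)\to0,\qquad n_r\bar F(c_i-\mu)\to\infty,\qquad n\bar F(c_{i+1}-\mu)\to0.$$

Also $n_r=o(n)$, because $d_r\le b_n-\epsilon_n^{1/2}/2$ eventually. With probability tending to one, the state in year $n$ thus has these indices $i,r$, and

$$S=\sum_{n_r<j\le n}\psi(X_j-\mu+h),\qquad h=\mu-c_i+d_r\to0.$$

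Since $\psi(\cdot+h)\to\psi$ in $L^2(P_0)$, the variable $\sqrt n(S/N-\beta(h))$ converges to $\mathcal N(0,I)$. By regularity and $\sqrt n\,\epsilon_n\to\infty$, neither restriction to an interval is binding, with probability tending to one. Then $T_n-\mu=\hat h-h$.

The delta method gives $\sqrt n(\hat\mu_n-\mu)\to\mathcal N(0,1/I)$, uniformly over regular $\mu$. Integrate with respect to $\pi$ and let $A\to\infty$. ∎
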